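\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the central limit theorem for estimators\\ in perturbations of the independence copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives an elementary proof of the multivariate central limit theorem of Longla and Hamadou (2023) for moment estimators of copula parameters based on a Markov chain. The proof consists of one Taylor expansion and one telescoping sum, and the covariance matrix comes out of the expansion. It uses no martingales, ergodic theorem, mixing coefficients or perturbation theory of operators, and it quotes no central limit theorem. We also determine when the covariance matrix is positive definite. Two examples show that the original statement has to exclude some degenerate copulas. For the sine, sine-cosine and Legendre families it holds as stated, including on the boundary of the parameter set.
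\end{abstract}

\section{Introduction}

Longla (2023) constructed copulas by adding to the density of the independence copula a series in an orthonormal basis of $L^2(0,1)$. Longla and Hamadou (2023) estimated the coefficients of this series from a Markov chain generated by the copula. Their main result, Theorem 3.2 of that paper, is the joint asymptotic normality of the estimators. Their proof computes joint densities of up to four observations and sums the covariances at all lags. It then applies the theorem of Kipnis and Varadhan (1986) for reversible chains to the pairs $(U_{m-1},U_m)$. This last step needs repair: reversibility of the chain of pairs would force $U_2=U_0$ almost surely.

The shortest earlier route that we know is the martingale method of Gordin (1969) and Gordin and Lif\v{s}ic (1978). It is presented in Roberts and Rosenthal (2004) and has recently been used by Brown, Rosenthal and Zhou (2026). One solves a Poisson equation, writes the sum as a martingale plus a remainder, and checks that the increments are ergodic. The Gaussian limit is then supplied by the martingale central limit theorem of Billingsley (1961) and Ibragimov (1963), which in turn rests on the ergodic theorem and an estimate of characteristic functions. Another route is the spectral method of Nagaev (1957). It follows the leading eigenvalue of a Fourier kernel by perturbation theory, and needs further work for unbounded functions (see Herv\'e and P\`ene (2010)).

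Our proof keeps the Poisson equation, which in this model is solved by dividing Fourier coefficients, and needs none of the other tools. We write down a function that is an \emph{approximate} eigenfunction of the Fourier kernel, in the $L^1$ sense only. Since the kernel is a contraction of $L^1$, the errors of successive steps at most add up, and the theorem follows as it does for independent variables.

The devices involved are classical. The Fourier kernel is Nagaev's, and the first correction term is the function used by Gordin and Lif\v{s}ic. Adding two correction terms to a test function is the perturbed test function method of Kurtz (1973) and Papanicolaou, Stroock and Varadhan (1977). Our contribution is to combine them into a short and complete proof of this theorem, and to settle its claim of positive definiteness.

\subsection{Definitions and comments}

Throughout, $(U_m)_{m\ge0}$ is a stationary Markov chain with uniform marginals on $(0,1)$, and $(U_0,U_1)$ has copula density $c$ (see Darsow et al.\ (1992)). Its transition operator is
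\[
Pa(x)=\E\big(a(U_1)\mid U_0=x\big).
\]
By Jensen's inequality, $P$ is a contraction of $L^2(0,1)$. We write $\langle a,b\rangle=\int_0^1ab$ and $\|a\|_1=\int_0^1|a|$, and $L^2_0$ denotes the real square integrable functions with integral zero. The letter $i$ is reserved for the imaginary unit.

Apart from Parseval's identity and dominated convergence, the only result we quote is L\'evy's continuity theorem: if $\E e^{it'Z_n}\to e^{-t'\Sigma t/2}$ for every $t\in\mathbb{R}^s$, then $Z_n\to N_s(\mathbf 0,\Sigma)$ in distribution.

\subsection{Structure of the paper and main results}

Section 2 recalls the copulas. Section 3 states the central limit theorem (Theorem \ref{clt}) and the criterion for positive definiteness (Proposition \ref{pd}), and applies them to three families. Section 4 contains concluding remarks. The proofs are in the appendix, where Subsection \ref{mainproof} holds the whole proof of Theorem \ref{clt}.

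\section{Copula families of interest}

Let $\{1,\varphi_1,\varphi_2,\dots\}$ be a real orthonormal basis of $L^2(0,1)$. We consider copula densities
\begin{equation}\label{cop}
c(x,y)=1+\sum_{z\ge1}\lambda_z\varphi_z(x)\varphi_z(y),
\end{equation}
where $|\lambda_z|$ tends to $0$ or takes finitely many values. A sufficient condition for \eqref{cop} to be a copula density, due to Longla (2023), is
\begin{equation}\label{cond}
\kappa:=1+\sum_{z:\,\lambda_z\ne0}\lambda_z\alpha_z\ge0,\qquad
\alpha_z=\begin{cases}\max\varphi_z^2,&\lambda_z<0,\\ \min\varphi_z\,\max\varphi_z,&\lambda_z>0.\end{cases}
\end{equation}
We assume \eqref{cond} only where we say so. Three families serve as examples:
\begin{itemize}
\item \textbf{Sine copulas}, with $\varphi_k(x)=\sqrt2\cos\pi kx$.
\item \textbf{Sine-cosine copulas}, with basis functions $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, whose coefficients are denoted by $\lambda_k$ and $\mu_k$.
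\item \textbf{Legendre copulas}, with $\varphi_k$ the normalized shifted Legendre polynomials.
\end{itemize}

Formula \eqref{cop} tells us that $(U_0,U_1)$ and $(U_1,U_0)$ have the same distribution, and that $P\varphi_z=\lambda_z\varphi_z$. In particular $|\lambda_z|\le1$. If no $\lambda_z$ equals $1$, then $\sup_z\lambda_z<1$, so that for every $a\in L_0^2$
\begin{equation}\label{G}
Ga:=\sum_{z\ge1}\frac{\langle a,\varphi_z\rangle}{1-\lambda_z}\,\varphi_z\ \in L^2_0
\qquad\text{and}\qquad Ga-PGa=a.
\end{equation}

\section{Parameter estimation}

Fix indices $k_1<\dots<k_s$ and set
\[
\hat\lambda_k=\frac1n\sum_{m=1}^n\varphi_k(U_{m-1})\varphi_k(U_m),\qquad
\hat\Lambda=(\hat\lambda_{k_1},\dots,\hat\lambda_{k_s})',\qquad
\Lambda=(\lambda_{k_1},\dots,\lambda_{k_s})'.
\]

\begin{theorem}\label{clt}
Let the chain be generated by \eqref{cop}, with no $\lambda_z$ equal to $1$, and let $\int_0^1\varphi_{k_j}^4<\infty$ for $1\le j\le s$. Then $\hat\Lambda$ is unbiased and consistent, and
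\[
\sqrt n(\hat\Lambda-\Lambda)\to N_s(\mathbf 0,\Sigma).
\]
With $a_{z,jl}=\int_0^1\varphi_z\varphi_{k_j}\varphi_{k_l}$, the entries of $\Sigma$ are
\begin{equation}\label{Sigma}
\Sigma_{jl}=\delta_{jl}-\lambda_{k_j}\lambda_{k_l}+\sum_{z\ge1}\lambda_z\,a_{z,jl}^2
+2\lambda_{k_j}\lambda_{k_l}\sum_{z\ge1}\frac{a_{z,jj}\,a_{z,ll}}{1-\lambda_z}.
\end{equation}
\end{theorem}

\begin{proposition}\label{pd}
Let $\int_0^1\varphi_{k_j}^4<\infty$ for $1\le j\le s$.
\begin{enumerate}
\item If no $\lambda_z$ equals $1$, then $t'\Sigma t=0$ if and only if $t'\hat\Lambda=t'\Lambda$ almost surely for every $n$. Thus $\Sigma$ is positive definite unless the estimators satisfy an exact linear relation.
\item If $c>0$ almost everywhere, then no $\lambda_z$ equals $1$ and $\Sigma$ is positive definite.
\item Under \eqref{cond}, we have $c>0$ almost everywhere if $\kappa>0$, or if some $\varphi_z$ with $\lambda_z\neq0$ attains its extreme values only on a null set.
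\end{enumerate}
\end{proposition}

Part 1 sharpens, for these symmetric statistics, the classical coboundary criterion for a degenerate limit (see Proposition 2.3 of Herv\'e and P\`ene (2010)).

\begin{remark}
Longla and Hamadou (2023) assume that the integrals $\int_0^1\varphi_{k_j}^2\varphi_{k_l}^2$ are finite, which is equivalent to our moment condition. They also assume that $\sum_z|\lambda_z|a_{z,jl}^2$ and $\sum_z|\lambda_z|a_{z,jj}a_{z,ll}$ converge. These two conditions are automatic: by Bessel's inequality, both series and those in \eqref{Sigma} converge absolutely. When $\sup_z|\lambda_z|<1$, the identities
\[
\frac1{1-\lambda_z}=1+\sum_{m\ge2}\lambda_z^{m-1},\qquad
\sum_z a_{z,jj}a_{z,ll}=\int_0^1\varphi_{k_j}^2\varphi_{k_l}^2-1
\]
turn \eqref{Sigma} into the formulas of their Theorem 3.1 and Proposition 3.3, with the sums taken over all $z$.
\end{remark}

The original statement does not mention the condition $\lambda_z\ne1$, although its proof uses the stronger condition $\sup_z|\lambda_z|<1$. It also asserts positive definiteness without exception. The next two examples satisfy \eqref{cond} and all the stated hypotheses, so neither restriction above can be dropped. Coefficients that are not listed are zero.

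\begin{example}
Take $\lambda_1=1$, with $\varphi_1=\sqrt2$ on $(0,1/3)$ and $\varphi_1=-1/\sqrt2$ on $(1/3,1)$. This copula belongs to a family in Longla (2023). The chain never leaves the interval in which it starts. Hence $\hat\lambda_1=\varphi_1^2(U_0)\in\{2,1/2\}$ for every $n$, and the estimator is not consistent.
\end{example}

\begin{example}
Let $\varphi_1,\varphi_2,\varphi_3$ take the values $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ on the four quarters of $(0,1)$, and let $\lambda_1=\lambda_2=\lambda_3=-1/3$. The sum $\sum_{k\le3}\varphi_k(x)\varphi_k(y)$ equals $3$ if $x$ and $y$ lie in the same quarter, and $-1$ otherwise. In the first case $c(x,y)=0$. Therefore $\hat\lambda_1+\hat\lambda_2+\hat\lambda_3=-1$ almost surely, and $\Sigma$ is singular.
\end{example}

Under \eqref{cond}, every chain with some $\lambda_z=1$ splits into two pieces as in Example 1. Subsection \ref{reducible} describes this remaining case completely.

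\subsection{Applications to some examples}

In the three families of Section 2, each $\varphi_k$ is bounded and attains its extreme values at finitely many points. So for all parameters that satisfy \eqref{cond}, the central limit theorem holds with a positive definite matrix. To evaluate \eqref{Sigma}, one only has to expand products of two basis functions.

\begin{enumerate}
\item \emph{Sine copulas.} We have $\varphi_k^2=1+\varphi_{2k}/\sqrt2$, and $\varphi_k\varphi_l=(\varphi_{k+l}+\varphi_{|k-l|})/\sqrt2$ for $k\ne l$. The limiting variance of $\hat\lambda_k$ and its limiting covariance with $\hat\lambda_l$ are
\[
1+\frac{\lambda_{2k}}2+\frac{\lambda_k^2\lambda_{2k}}{1-\lambda_{2k}}
\qquad\text{and}\qquad
\frac{\lambda_{k+l}+\lambda_{|k-l|}}2-\lambda_k\lambda_l.
\]

\item \emph{Sine-cosine copulas.} The squares of the two basis functions of frequency $k$ are $1\pm\cos4\pi kx$, and their product is $\sin4\pi kx$. The limiting covariance of $\hat\lambda_k$ and $\hat\mu_k$ is therefore
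\[
\frac{\mu_{2k}}2-2\lambda_k\mu_k-\frac{\lambda_k\mu_k\lambda_{2k}}{1-\lambda_{2k}}.
\]
The last term is missing from the corresponding entry in Proposition 4.1 of Longla and Hamadou (2023).

\item \emph{Legendre copulas with parameters $\lambda_1,\lambda_2$.} The expansions
\[
\varphi_1^2=1+\tfrac2{\sqrt5}\varphi_2,\qquad
\varphi_1\varphi_2=\tfrac2{\sqrt5}\varphi_1+\sqrt{\tfrac{27}{35}}\,\varphi_3,\qquad
\varphi_2^2=1+\tfrac{2\sqrt5}7\varphi_2+\tfrac67\varphi_4
\]
recover the matrix of that proposition:
\begin{gather*}
\Sigma_{11}=1+\frac{4\lambda_2}5+\lambda_1^2\frac{3+5\lambda_2}{5(1-\lambda_2)},\qquad
\Sigma_{22}=1+\frac{20\lambda_2}{49}+\lambda_2^2\frac{63-23\lambda_2}{49(1-\lambda_2)},\\
\Sigma_{12}=\frac{4\lambda_1}5+\lambda_1\lambda_2\frac{1+7\lambda_2}{7(1-\lambda_2)}.
\end{gather*}
\end{enumerate}

\section{Conclusions and remarks}

The asymptotic normality of the moment estimators follows from a computation on two consecutive observations. No covariance at a positive lag is computed, and no decay of dependence is used, so periodic chains with $\lambda_z=-1$ are included. The solvability of the equation in \eqref{G} does two jobs. It removes the first order term of a Taylor expansion, and it replaces the second order term by its mean. The second job is the one that the martingale method gives to the ergodic theorem. We have not considered the maximum likelihood and robust estimators, which Longla and Hamadou (2023) study separately.

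\section{Appendix of proofs of major results}

\subsection{Proof of Theorem \ref{clt}}\label{mainproof}

Fix $t\in\mathbb{R}^s$ and let
\[
F(x,y)=\sum_{j=1}^st_j\big(\varphi_{k_j}(x)\varphi_{k_j}(y)-\lambda_{k_j}\big),\qquad
Y=F(U_0,U_1),\qquad S_n=\sum_{m=1}^nF(U_{m-1},U_m).
\]
Then $S_n=n\,t'(\hat\Lambda-\Lambda)$, and $\E Y^2<\infty$ by the Cauchy--Schwarz inequality.

\medskip\noindent\emph{Step 1: the variance.}
Since $P\varphi_k=\lambda_k\varphi_k$, the function
\[
f(x):=\E(Y\mid U_0=x)=\sum_jt_j\lambda_{k_j}\big(\varphi_{k_j}^2(x)-1\big)
\]
belongs to $L^2_0$. In particular $\E Y=0$, which gives unbiasedness. Put
\[
h=Gf,\qquad v(x)=\E\big(\tfrac12Y^2+Yh(U_1)\mid U_0=x\big),\qquad \gamma=\int_0^1v.
\]
Then $f+Ph=h$, and $v$ is integrable. As $F$ and $c$ are symmetric, $\E\,Yh(U_1)=\E\,Yh(U_0)=\langle f,h\rangle$. Hence
\begin{equation}\label{var}
2\gamma=\E Y^2+2\sum_z\frac{\langle f,\varphi_z\rangle^2}{1-\lambda_z}\ \ge0.
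\end{equation}
The right side is $t'\Sigma t$. Indeed, $\langle f,\varphi_z\rangle=\sum_jt_j\lambda_{k_j}a_{z,jj}$, and Parseval's identity for $\psi=\varphi_{k_j}\varphi_{k_l}$ gives $\E\,\psi(U_0)\psi(U_1)=\langle\psi,P\psi\rangle=\delta_{jl}+\sum_z\lambda_za_{z,jl}^2$.

\medskip\noindent\emph{Step 2: the expansion.}
Fix any $w\in L^2_0$. For real $\theta$, define
\[
g=1+i\theta h-\theta^2w,\qquad q=1-\gamma\theta^2,\qquad
r(x)=\E\big(e^{i\theta Y}g(U_1)\mid U_0=x\big)-qg(x).
\]
With $H=h(U_1)$ and $W=w(U_1)$, we have
\[
e^{i\theta Y}g(U_1)=1+i\theta(Y+H)-\theta^2\big(\tfrac12Y^2+YH+W\big)+R,
\]
where
\[
R=\big(e^{i\theta Y}-1-i\theta Y+\tfrac12\theta^2Y^2\big)
+i\theta H\big(e^{i\theta Y}-1-i\theta Y\big)-\theta^2W\big(e^{i\theta Y}-1\big).
\]
The ratio $|R|/\theta^2$ tends to $0$ pointwise as $\theta\to0$, and it is bounded by the integrable variable $Y^2+2|YH|+2|W|$. So $\E|R|=o(\theta^2)$. Now condition on $U_0$ and subtract $qg=1+i\theta h-\theta^2(\gamma+w)+O(\theta^3)$. The terms of order $\theta$ cancel because $f+Ph=h$, leaving
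\begin{equation}\label{resid}
\|r\|_1=\theta^2\,\big\|v-\gamma-(w-Pw)\big\|_1+o(\theta^2).
\end{equation}

\noindent\emph{Step 3: the telescoping sum.}
Let $b_m=\E\big(e^{i\theta S_m}g(U_m)\big)$, so that $b_0=1$. By the Markov property,
\[
|b_{m+1}-qb_m|=\big|\E\big(e^{i\theta S_m}r(U_m)\big)\big|\le\|r\|_1.
\]
For small $\theta$ we have $|q|\le1$, and summing over $m$ gives $|b_n-q^n|\le n\|r\|_1$. Therefore
\[
\big|\E e^{i\theta S_n}-q^n\big|\le\|g-1\|_1+n\|r\|_1.
\]
Take $\theta=n^{-1/2}$. Then $q^n\to e^{-\gamma}$ and $\|g-1\|_1\to0$, so by \eqref{resid}
\[
\limsup_{n\to\infty}\big|\E e^{iS_n/\sqrt n}-e^{-\gamma}\big|\le\big\|v-\gamma-(w-Pw)\big\|_1.
\]
The left side does not depend on $w$. By \eqref{G}, $w-Pw$ can be any element of $L^2_0$. The function $v-\gamma$ is the $L^1$ limit of its centered truncations, which lie in $L^2_0$. So the right side can be made arbitrarily small, and
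\[
\E\exp\big(it'\sqrt n(\hat\Lambda-\Lambda)\big)\to e^{-\gamma}=e^{-t'\Sigma t/2}.
\]
L\'evy's theorem gives the normal limit, and consistency follows from it. \qed

\subsection{Proof of Proposition \ref{pd}}

1. Both terms on the right of \eqref{var} are non-negative, and $Y=0$ almost surely implies $f=0$. So $t'\Sigma t=0$ if and only if $Y=0$ almost surely. By stationarity, this holds if and only if $S_n=0$ almost surely for every $n$.

\smallskip\noindent
2. Since $c>0$ almost everywhere, an almost sure identity in $(U_0,U_1)$ holds almost everywhere on the unit square. As $\varphi_z$ is not constant, it follows that $2-2\lambda_z=\E(\varphi_z(U_1)-\varphi_z(U_0))^2>0$. Likewise, $t'\Sigma t=0$ gives $F=0$ almost everywhere, and then $t_j=\iint F(x,y)\varphi_{k_j}(x)\varphi_{k_j}(y)\,dx\,dy=0$ for every $j$.

\smallskip\noindent
3. Write
\[
c(x,y)=\kappa+\sum_{z:\,\lambda_z\ne0}\lambda_z\big(\varphi_z(x)\varphi_z(y)-\alpha_z\big).
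\]
Every term is non-negative, and the term of index $z$ can vanish only if $\varphi_z(x)$ is an extreme value of $\varphi_z$. \qed

\subsection{The case of a coefficient equal to one}\label{reducible}

This subsection is not needed for the results above. Assume \eqref{cond}, the moment condition, and $\lambda_z=1$ for some $z$. We have
\[
0\le\int_0^1(\max\varphi_z-\varphi_z)(\varphi_z-\min\varphi_z)=-\alpha_z-1,
\]
and every term of the sum in \eqref{cond} is negative. So \eqref{cond} forces $\alpha_z=-1$, all other coefficients vanish, and $\varphi_z$ takes just two values, on sets $A_1$ and $A_2$. The density is constant on each $A_p\times A_p$ and zero elsewhere. Given $U_0\in A_p$, the observations are therefore independent and uniform on $A_p$.

If $z$ is one of the $k_j$, then $\hat\lambda_z=\varphi_z^2(U_0)$ for every $n$, and there is no nondegenerate normal limit. Otherwise each $\varphi_{k_j}$, being orthogonal to $1$ and $\varphi_z$, has mean zero on both sets. The argument of Subsection \ref{mainproof} then applies to the chain conditioned on $U_0\in A_p$, with $h=0$ and with $G$ the identity. The limit is the mixture, with weights $|A_1|$ and $|A_2|$, of the centered normal laws whose covariance matrices have entries $\big(|A_p|^{-1}\int_{A_p}\varphi_{k_j}\varphi_{k_l}\big)^2$, $p=1,2$.

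\end{document}
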